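# Branching within a Polynomial of the Smallest Tree for Submodular Knapsack with a Gap Tolerance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Branch-and-bound algorithms for the monotone submodular knapsack problem (SKP) choose their branching elements heuristically. We show that, once a fixed relative gap is tolerated, one simple rule is within a polynomial of the best possible choice on every instance. Let the bounds come from a concave relaxation that respects marginal gains, such as the coverage LP or the Nemhauser–Wolsey relaxation. If some tree that branches on elements certifies an upper bound $\tau$ with $N$ leaves, then our rule certifies $(1+6\varepsilon)\tau$ with $N^{O(\varepsilon^{-2}\log(1/\varepsilon))}$ leaves, regardless of the number of elements. The rule solves one relaxation per node, which takes polynomial time for explicit coverage functions. For a function given only by a value oracle, a randomized variant is polynomially competitive with every tree pruned by the fractional knapsack bound. For coverage functions, the guarantee extends to matroid constraints with boundedly many matroids per element. A running time that is also polynomial in $1/\varepsilon$ is impossible for deterministic algorithms unless $\mathrm{W[P]}=\mathrm{FPT}$.

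## 1 Introduction

A set function $f$ on a universe $\mathcal U$ is *monotone submodular* if its marginal gains $f(e|S)=f(S\cup\{e\})-f(S)$ are nonnegative and do not increase as $S$ grows. The *submodular knapsack problem* (SKP) asks for a set of maximum value whose weight fits a budget. It includes weighted coverage, facility location and influence maximization. The best polynomial-time approximation ratio is $1-1/e$ unless $\mathrm P=\mathrm{NP}$ [12, 22], so stronger guarantees are obtained by search.

The first exact algorithms are due to Nemhauser and Wolsey [19]. Later work developed best-first search [6, 21] and combinatorial branch-and-bound [18, 23]. Hao, Zhou, Xu and Fu [15] introduced the refined subset bound and the dual branching method. They proved a worst-case guarantee for their bound when weights are small, and they compared branching methods by experiment. This leaves a basic question: *can we branch nearly as well as the best tree for the instance at hand?*

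For general integer programs, the known answers are mostly negative. Strong branching can be exponentially worse than the best tree [8], and changing only its tie-breaking or slightly perturbing a score can cost an exponential factor [7]. Gläser and Pfetsch [14] showed that the size of the smallest tree is hard to approximate, and that hardness results for finding short tree-like resolution proofs [1] carry over. The general positive result is quasi-polynomial. If a tree with $N$ leaves exists on $n$ variables, then the recursion of [2, 9] finds a tree in time $n^{O(\log N)}$.

Other guarantees have a different form. Strong branching is fixed-parameter tractable for vertex cover [8], and branch-and-bound is an approximation scheme for some knapsack and scheduling problems [11]. Benadé and Hooker [4] studied the best bound obtainable from a tree of limited size. We know of no earlier rule that is polynomially competitive on every instance of an APX-hard problem, even with a gap tolerance.

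In this paper, we give such a rule for the SKP. In the results below, $\tau$ is any target that is at least the optimum, and $N$ is the number of leaves of the smallest tree that certifies $\tau$ by branching on elements.

1. **A polynomially competitive branching method.** For every concave relaxation that respects marginal gains, *accumulated branching* certifies $(1+6\varepsilon)\tau$ with $N^{O(\varepsilon^{-2}\log(1/\varepsilon))}$ leaves (Theorem 4). Such relaxations dominate the refined subset bound. Thus, for explicit coverage functions, one algorithm competes in running time with every way of branching under that bound. Branching by unit gain, as in [15], can be exponentially worse even with a 22% tolerance (Proposition 7).

2. **A version for value oracles.** For any monotone submodular $f$, a randomized algorithm certifies $(1+10\varepsilon)\tau$ with $N^{O(\varepsilon^{-4})}$ leaves and expected polynomial time per node (Theorem 8). Here $N$ refers to the fractional knapsack bound, and the algorithm prunes with averages of subset bounds.

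3. **An extension to matroids.** For coverage functions under matroid constraints, with each element in at most $\Delta$ matroids, accumulated branching certifies $(1+8\varepsilon)\tau$ with $N^{O(\Delta\varepsilon^{-3}\log(\Delta/\varepsilon))}$ leaves (Theorem 10). This covers LP-based branch-and-bound for weighted MaxSAT, for weighted packing of sets of bounded size, and for bounded-degree independent set.

We also show that, with a fixed tolerance, arbitrary disjunctions save at most a quasi-polynomial amount for the SKP (Theorem 11). Finally, a deterministic running time cannot also be polynomial in $1/\varepsilon$ unless $\mathrm{W[P]}=\mathrm{FPT}$ (Proposition 12).

All results concern certifying an upper bound. They do not promise a good feasible solution, which can be hard to find even when the root bound is exact [12].

## 2 Notations

Let $n=|\mathcal U|$. The function $f$ is monotone submodular with $f(\emptyset)=0$, and $f(e|S)=0$ for $e\in S$. Each element has a weight $0<w_e\le W$, where $W$ is the budget. Except in Section 7,
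$$P=\{x\in[0,1]^{\mathcal U}: w\cdot x\le W\}.$$
We write $\mathbf 1_S$ for the indicator vector of $S$, $S+e$ for $S\cup\{e\}$, and $x\vee x'$ for the coordinatewise maximum. A set $S$ is *feasible* if $\mathbf 1_S\in P$, and $\mathrm{OPT}$ is the largest value of a feasible set.

Throughout, $0<\varepsilon\le1/9$, and $\tau\ge\mathrm{OPT}$ is a given positive target. In the algorithms and their analyses we divide $f$ by $\tau$. Then **every feasible set, including every singleton, has value at most 1**. Our algorithms use real arithmetic and exponentials at unit cost.

## 3 The General Scheme of Branch-and-Bound

A node $(S,C)$ consists of a selected set $S$ and a disjoint candidate set $C$. All other elements are *excluded*. The region of the node is
$$P(S,C)=\{x\in P:\mathbf 1_S\le x\le\mathbf 1_{S\cup C}\}.$$
The root is $(\emptyset,\mathcal U)$. Branching on $e\in C$ creates an *including* child $(S+e,C\setminus\{e\})$ and an *excluding* child $(S,C\setminus\{e\})$.

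A tree *certifies* $\tau$ under a bound $ub$ if every leaf has $ub(S,C)\le\tau$. An empty region has bound $-\infty$. The multiway branchings of [15] are chains of binary branchings. Discarding an element whose inclusion can be pruned is one more binary branching.

We need two facts about trees. The first bounds the size of our tree.

**Lemma 1.** *Give each internal node of a binary tree a number $q\in(0,1/2]$. Suppose that every root-to-leaf path satisfies*
$$\sum_{\text{including steps}}\ln(1/q)+2\sum_{\text{all steps}}q\le H.$$
*Then the tree has at most $\exp(H)$ leaves.*

*Proof.* Walk down from the root, taking the including child with probability $q$. Since $1-q\ge\exp(-2q)$, each leaf is reached with probability at least $\exp(-H)$. ∎

The second fact limits how much a small tree can remove from a well-spread fractional point. It is an entropy argument in the spirit of influence inequalities for decision trees [20].

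**Lemma 2.** *Let $0<\eta\le1/3$ and $L>0$. Suppose that $z_e\in[0,1]$ and $v_e\ge0$ satisfy $z_e\le\exp(1-Lv_e)$ for all $e$ in a set $A$. A random walk descends a tree with $N$ leaves, taking the including child of node $\nu$ with probability $p_\nu$. Let $D$ be the set of $e\in A$ on which the walk branches at a node with $p_\nu=\eta z_e$. Then*
$$\mathbb E\sum_{e\in D}v_ez_e\le\frac{\ln N}{\eta L}.$$

*Proof.* The entropy of the final leaf is at most $\ln N$. By the chain rule, it equals the expected sum of the binary entropies of the $p_\nu$ along the walk. Hence $\mathbb E\sum_\nu p_\nu\ln(1/p_\nu)\le\ln N$.

If $e\in A$ and $p=\eta z_e>0$, then $Lv_e\le1+\ln(1/z_e)\le\ln(1/p)$. Thus $v_ez_e\le p\ln(1/p)/(\eta L)$. ∎

## 4 Upper Bound Estimation

**Subset Bounds.** For $X\subseteq\mathcal U$, define
$$\ell_X(x)=f(X)+\sum_e f(e|X)x_e .$$
Then $\ell_X(\mathbf 1_Y)\ge f(Y)$ for every $Y$. Submodularity also gives
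$$\ell_{X\cup Y}(x)\le\ell_Y(x)\quad\text{whenever }x\ge\mathbf 1_X.\tag{1}$$

A *subset bound* at $(S,C)$ is the maximum of $\ell_X$ over $P(S,C)$, for some $X\supseteq S$. The choice $X=S$ is the *fractional knapsack bound* $ub_{fk}$. The refined subset bound of [15] takes the best $X$ along a greedy run. An *averaged subset bound* is the maximum of an average of several functions $\ell_X$. It is also valid, and it is computed by one fractional knapsack.

**Relaxation Bounds.** We call $\varphi:[0,1]^{\mathcal U}\to\mathbb R$ *admissible* if it is continuous, concave and nondecreasing, satisfies $\varphi(\mathbf 1_S)=f(S)$ for all $S$, and respects marginal gains:
$$\varphi(x')-\varphi(x)\le\sum_e f(e|X)(x'_e-x_e)\quad\text{whenever }\mathbf 1_X\le x\le x'.\tag{2}$$
Its bound is $ub_\varphi(S,C)=\max_{x\in P(S,C)}\varphi(x)$. There are two standard examples.

- **The Nemhauser–Wolsey relaxation** [19] is $\varphi=\min_Y\ell_Y$, and it is admissible for every $f$. Indeed, if $x\ge\mathbf 1_X$, then by (1) some minimizer $Y$ at $x$ contains $X$. Evaluating $\ell_Y$ at $x'$ gives (2).
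- **The coverage LP.** Suppose that element $e$ covers a set $A_e$ of items, item $i$ has value $a_i\ge0$, and $f(S)$ is the value covered by $S$. Take $\varphi(x)=\sum_i a_i\min\{1,\sum_{e:\,i\in A_e}x_e\}$. Inequality (2) holds because the items covered by $X$ are saturated at $x$. This example includes partial domination. It also includes facility location with nonnegative profits, using one item for each customer and profit level.

For admissible $\varphi$, inequality (2) gives $\varphi(x)\le\varphi(x\vee\mathbf 1_X)\le\ell_X(x)$. So $ub_\varphi$ is at least as tight as every subset bound, however $X$ is chosen.

Applying (2) to one element at a time gives
$$\varphi(x\vee\mathbf 1_S)\le\varphi(x)+f(S)-f(S_0)\quad\text{if }S_0\subseteq S\text{ and }x\ge\mathbf 1_{S_0}.\tag{3}$$
Concavity and $\varphi(0)=0$ give $\varphi(\alpha x)\ge\alpha\varphi(x)$ for $\alpha\in[0,1]$.

Let $N_\varphi$ and $N_{fk}$ be the least numbers of leaves in a tree certifying $\tau$ under $ub_\varphi$ and $ub_{fk}$, respectively. Both are finite because $\tau\ge\mathrm{OPT}$.

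**The Greedy Prefix.** Consider a node $(S,C)$ with remaining budget $B=W-w(S)>0$. Start with $G=\emptyset$. While some $e\in C$ has $f(e|S\cup G)>w_e/(\varepsilon B)$, add it to $G$. We call the result the *greedy prefix* of the node.

**Lemma 3.** *The greedy prefix satisfies $w(G)\le\varepsilon B$, and $f(e|S\cup G)\le w_e/(\varepsilon B)$ for all $e\in C$.*

*Proof.* The second claim is the stopping condition. We prove the first by induction. Each added element has weight below $\varepsilon B$, because its gain is at most 1. So the enlarged $G$ weighs at most $2\varepsilon B$, and $S\cup G$ is feasible. Summing over the added elements now gives $w(G)\le\varepsilon B\,(f(S\cup G)-f(S))\le\varepsilon B$. ∎

## 5 The Branching Method

**Accumulated Branching Method.** We add up the relaxation's solutions along the current path, and branch on the first element whose total reaches a threshold. The threshold decreases exponentially with the element's marginal gain. Raising totals until one becomes tight is reminiscent of the primal-dual method of Bar-Yehuda and Even [3].

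Each path is divided into *phases*. A new phase starts when the selected set has gained $\varepsilon$ in value. In a phase that starts at $(S_0,C_0)$ with greedy prefix $G$, define
$$v_e(S)=f(e|S\cup G),\qquad u_e(S)=\exp(1-Lv_e(S)).$$
Algorithm 1 gives the procedure, with all arguments passed by value. We run it from the root for $L=1,2,\dots$ until a run does not abort.

```
Algorithm 1: Accumulated branching with parameters L and δ

Search(S, C; S0, G, t, y)
1  x ← a maximizer of φ over P(S,C)
2  if P(S,C) is empty or φ(x) ≤ 1+δ: return
3  if (S,C) is the root or f(S) ≥ f(S0)+ε:            // new phase
4      S0 ← S;  G ← greedy prefix of (S,C);  t ← 0;  y ← 0
5  d ← min{ (u_e(S) − y_e)/x_e : e ∈ C, x_e > 0 }     // min ∅ = ∞
6  if t+d ≥ 1: abort the run
7  e* ← a minimizer in line 5;  t ← t+d;  y ← y + d·x
8  Search(S ∪ {e*}, C \ {e*}; S0, G, t, y)
9  Search(S, C \ {e*}; S0, G, t, y)
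```

A node that passes line 2 has a feasible selected set. It also has positive remaining budget, since otherwise its bound would be $f(S)\le1$.

**Theorem 4.** *Let $\varphi$ be admissible and $\delta=6\varepsilon$. Accumulated branching returns a tree that certifies $(1+6\varepsilon)\tau$ under $ub_\varphi$ and has at most*
$$N_\varphi^{\,4\varepsilon^{-2}\ln(6/\varepsilon^2)}$$
*leaves. All runs together visit at most three times that many nodes. Each node takes one solution of the relaxation and $O(n^2)$ further operations and evaluations of $f$.*

The proof uses two lemmas. We state the first for general gains $v_e$, so that Section 7 can reuse it. It needs the following properties in every phase, for some $K\ge1$.

- **(V1)** $0\le v_e(S)\le f(e|S)$, and $v_e(S)$ does not increase as $S$ grows.
- **(V2)** $\sum_e v_e(S_0)x_e\le K$ for every $x\in P(S_0,C_0)$.

By Lemma 3, the gains defined above satisfy both properties with $K=1/\varepsilon$.

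**Lemma 5.** *Assume (V1) and (V2).*

*(a) A run, whether or not it aborts, explores part of a tree with at most $(6K/\varepsilon)^{2L}$ leaves.*

*(b) Suppose that a run aborts at $(S,C)$, in a phase that started at $(S_0,C_0)$. Then $f(S)<f(S_0)+\varepsilon$, and there is $z\in P(S_0,C_0)$ with $\varphi(z)>1+\delta$ and $z_e\le u_e(S)$ for all $e\notin S$.*

*Proof.* Within a phase, $y$ is a nonnegative combination of points of $P(S_0,C_0)$ with total coefficient $t<1$. Each of these points has value above $1+\delta$. Moreover, $y_e\le u_e(S)$ for all $e\notin S$. This holds because line 5 preserves the inequality, excluded coordinates stop growing, and thresholds do not decrease.

For (b), line 3 gives the bound on $f(S)$. Take $z=y+(1-t)x$. This is a convex combination of such points, so $\varphi(z)>1+\delta$. Since $1-t\le d$, it respects the thresholds.

For (a), regard aborting nodes as leaves and fix a root-to-leaf path. Below, $u_e$ and $v_e$ denote the values at the moment when $e$ is branched on. At that moment $u_e=y_e\le t<1$, so
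$$Lv_e(S_0)\ge Lv_e>1.\tag{4}$$

The selected set is feasible before the last inclusion, and that inclusion gains at most 1. By (V1), the included elements satisfy $\sum v_e\le2$. By (4), there are at most $2L$ of them.

The path meets at most $1+1/\varepsilon\le2/\varepsilon$ phases. In one phase, let $y$ be the last accumulated vector on the path. By (4) and (V2), the elements branched on in this phase satisfy
$$\sum u_e\le L\sum_e v_e(S_0)y_e\le LK.$$

Put $\theta=\varepsilon/(2K)$ and $q=\theta u_e$. Then
$$\sum_{\text{including}}\ln\frac1q=\sum_{\text{including}}\Big(\ln\frac1\theta-1+Lv_e\Big)\le2L\ln\frac1\theta,\qquad 2\sum_{\text{all}}q\le2L.$$
Lemma 1 gives at most $(\exp(1)/\theta)^{2L}\le(6K/\varepsilon)^{2L}$ leaves. ∎

**Lemma 6.** *If $\delta=6\varepsilon$ and $L\ge\varepsilon^{-2}\ln N_\varphi$, then the run does not abort.*

*Proof.* Suppose that it aborts, and take $S$, $S_0$ and $z$ from Lemma 5(b). Let $B=W-w(S_0)$, and let $G$ be the greedy prefix of the phase. We use $z$ to construct a point of value above 1 in a leaf of the smallest tree.

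Form a random set $R$ by taking each $e\notin S_0\cup G$ independently with probability $\varepsilon z_e$. Descend the smallest tree that certifies 1, including exactly those branching elements that lie in $X=S_0\cup G\cup R$. Let $D$ be the set excluded at the resulting leaf, and put
$$a=\frac{w(R)}B,\qquad\lambda=\sum_{e\in D\setminus S}v_e(S)z_e.$$
We have $\mathbb E a\le\varepsilon$. Lemma 2 with $\eta=\varepsilon$ gives $\mathbb E\lambda\le\varepsilon$. Fix an outcome with $a+\lambda\le2\varepsilon$.

Let $\gamma=\varepsilon+a$. Define $x^1$ to be 1 on $X$, 0 on $D$, and $(1-\gamma)z_e$ elsewhere. By Lemma 3,
$$w\cdot x^1\le w(S_0)+\gamma B+(1-\gamma)B=W.$$
So $x^1$ lies in the region of the leaf, and $\varphi(x^1)\le1$.

Let $x^2=x^1\vee\mathbf 1_S$. By (3), $\varphi(x^2)\le1+\varepsilon$. The vector $(1-\gamma)z$ exceeds $x^2$ only on $D\setminus S$, and $x^2\ge\mathbf 1_{S\cup G}$. Hence (2) gives
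$$(1-\gamma)\varphi(z)\le\varphi\big(x^2\vee(1-\gamma)z\big)\le1+\varepsilon+\lambda.$$
Since $0\le a\le2\varepsilon$ and $\varepsilon\le1/9$,
$$\varphi(z)\le\frac{1+3\varepsilon-a}{1-\varepsilon-a}\le\frac{1+\varepsilon}{1-3\varepsilon}\le1+6\varepsilon.$$
This contradicts Lemma 5(b). ∎

*Proof of Theorem 4.* If $N_\varphi=1$, the root is pruned. Otherwise, by Lemma 6, some run with
$$L\le\lceil\varepsilon^{-2}\ln N_\varphi\rceil\le2\varepsilon^{-2}\ln N_\varphi$$
completes. Lemma 5(a) with $K=1/\varepsilon$ bounds its leaves. The bounds for successive runs grow geometrically with ratio at least $486^2$, which gives the node count. ∎

For an explicit coverage function, the relaxation is a linear program of polynomial size. For fixed $\varepsilon$, the total time is then polynomial in the input size and $N_\varphi$. Since $ub_\varphi$ dominates all subset bounds, this time is also polynomial in the input size and the size of any tree that certifies $\tau$ by subset bounds.

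**Comparing with Unit-Gain Branching.** In binary form, the basic and dual methods of [15] both branch on a candidate of largest unit gain $f(e|S)/w_e$, among those that fit. No choice of subset bound gives this rule a guarantee like Theorem 4.

**Proposition 7.** *For every $r\ge1$, there is a modular instance with $4r+2$ elements in which three leaves certify $\mathrm{OPT}$ under $ub_{fk}$. Unit-gain branching needs at least $2^r$ leaves to certify any value below $\frac{11}{9}\mathrm{OPT}$, under any subset bound or admissible relaxation.*

*Proof.* Take $4r$ light elements of weight and value 1, and two heavy elements of weight $10r$ and value $5r$. Let $W=19r$. Then $\mathrm{OPT}=9r$. Branching on the heavy elements certifies this with three leaves.

Unit-gain branching starts with the light elements. Consider a node of depth at most $r$ with $j$ exclusions. Its linear relaxation has value $4r-j+(15r+j)/2\ge11r$. An admissible $\varphi$ is at least the linear objective, by concavity, and subset bounds are at least $ub_\varphi$. So the tree is complete to depth $r$. ∎

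At these nodes, forcing any one candidate into the solution leaves the linear relaxation's value unchanged. The reduction rules of [15] therefore remove nothing.

## 6 Branching with a Value Oracle

For a general $f$, we may be unable to solve an admissible relaxation efficiently. We replace it by subset bounds at randomly chosen sets.

**Theorem 8.** *There is a randomized algorithm that accesses $f$ only by value queries and returns a tree certifying $(1+10\varepsilon)\tau$ under averaged subset bounds. With probability at least $1-2^{-n}$, the tree has at most $N_{fk}^{\,8/\varepsilon^4}$ leaves and the algorithm visits at most three times that many nodes. Each node takes expected time polynomial in $n$ and $1/\varepsilon$.*

We again try $L=1,2,\dots$ and use the same phases. Every node with $ub_{fk}\le1$ is pruned first. For a phase that starts at $(S_0,C_0)$, with remaining budget $B$ and greedy prefix $G$, put
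$$\omega_e=\frac{w_e}{\varepsilon B},\qquad u_e=\min\{1,\exp(1-L\omega_e)\},$$
$$Q=\{x\in\mathbb R^{C_0}:0\le x\le u,\ w\cdot x\le B\}.$$
We extend the vectors in $Q$ by zeros.

Given $x\in Q$, form $R$ by taking each $e\in C_0\setminus G$ independently with probability $\varepsilon x_e$. Repeat until $w(R)\le B/3$. By Markov's inequality, each attempt succeeds with probability at least $2/3$. We call $X=S_0\cup G\cup R$ a *sample for $x$*.

**Lemma 9.** *If $L\ge\varepsilon^{-2}\ln N_{fk}$, then a sample $X$ for any $x\in Q$ satisfies $\mathbb E\,\ell_X(x)\le1+6\varepsilon$.*

*Proof.* Descend the smallest tree that certifies 1 under $ub_{fk}$, including exactly the branching elements in $X$. Let $I\subseteq X$ and $D$ be the selected and excluded sets of the leaf. Put
$$\gamma=\frac{w(G\cup R)}{B}\le\frac12,\qquad\lambda=\sum_{e\in D\cap C_0}\omega_ex_e.$$

Let $x^1$ be 1 on $X$, 0 on $D$, and $(1-\gamma)x_e$ elsewhere. It lies in the region of the leaf, so (1) gives $\ell_X(x^1)\le\ell_I(x^1)\le1$. By Lemma 3, $f(e|X)\le\omega_e$ on $C_0$. Therefore
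$$\ell_X(x)\le\frac1{1-\gamma}+\lambda\le1+2\gamma+\lambda.$$

For an unconditioned $R$, Lemma 2 gives $\mathbb E\lambda\le\varepsilon$, and $\mathbb E\gamma\le2\varepsilon$. Conditioning on $w(R)\le B/3$ multiplies the first mean by at most $3/2$ and does not increase the second. ∎

*Proof of Theorem 8.* If $N_{fk}=1$, the root is pruned, so assume $N_{fk}\ge2$.

**Finding one bound for the phase.** Let $M=\lceil n^2/\varepsilon^2\rceil$ and $x^{(1)}=0$. For $k=1,\dots,M$, draw a sample $X_k$ for $x^{(k)}$. Let $x^{(k+1)}$ be the Euclidean projection onto $Q$ of $x^{(k)}+\nabla\ell_{X_k}/\sqrt M$, with the gradient restricted to $C_0$.

The gradients have norm at most $\sqrt n$, and $Q$ has diameter at most $\sqrt n$. The regret bound for online gradient ascent [24] states that, for any such sequence of affine functions and every $x\in Q$,
$$\sum_k\big(\ell_{X_k}(x)-\ell_{X_k}(x^{(k)})\big)\le n\sqrt M\le\varepsilon M.$$

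Let $g=\frac1M\sum_k\ell_{X_k}$. We accept $g$ if $\max_Qg\le1+8\varepsilon$. We make up to $\lceil4n/\varepsilon\rceil$ independent attempts, and abort the run if none is accepted.

Suppose that $L\ge\varepsilon^{-2}\ln N_{fk}$. Lemma 9 and the regret bound give $\mathbb E\max_Qg\le1+7\varepsilon$. Since $g\ge0$, Markov's inequality shows that each attempt is accepted with probability at least $\varepsilon/2$. A run has fewer than $2^n$ phases, so it aborts with probability at most $2^n\exp(-2n)\le2^{-n}$.

**Branching within the phase.** Write $g(x)=g_0+\sum_{e\in C_0}c_ex_e$ on $Q$. Fractional knapsack duality gives $\mu\ge0$ such that
$$\max_Qg=g_0+\mu B+\sum_e u_e\max\{0,c_e-\mu w_e\},$$
and an optimal solution has $x_e=u_e$ whenever $c_e>\mu w_e$. Let
$$H=\{e\in C_0:c_e>\mu w_e,\ u_e<1\}.$$
Then $\sum_{e\in H}w_eu_e\le B$. Moreover, if $x\in[0,1]^{C_0}$ vanishes on $H$ and $w\cdot x\le B$, then $g(x)\le\max_Qg$.

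At a node $(S,C)$ of the phase, branch on any $e\in H\cap C$ with $f(e|S)>\varepsilon w_e/B$. If there is none, make the node a leaf. At such a leaf, every $x\in P(S,C)$ satisfies
$$\frac1M\sum_k\ell_{X_k\cup S}(x)\le\max_Qg+\big(f(S)-f(S_0)\big)+\sum_{e\in H\cap C}f(e|S)x_e\le1+10\varepsilon.$$

**Counting leaves.** Fix a path. Each branching element has $1/L<\omega_e<f(e|S)/\varepsilon^2$. So the included elements satisfy $\sum\omega_e\le2/\varepsilon^2$. In each of the at most $2/\varepsilon$ phases,
$$\sum_{e\in H}u_e\le L\sum_{e\in H}\omega_eu_e\le L/\varepsilon.$$

Take $q=u_e/3$. Then $\ln(1/q)=\ln3-1+L\omega_e\le L\omega_e\ln3$. Lemma 1 bounds the number of leaves by
$$\exp\big((2\ln3+4/3)L/\varepsilon^2\big)\le\exp(4L/\varepsilon^2).$$
Substituting $L=\lceil\varepsilon^{-2}\ln N_{fk}\rceil$ and summing over the earlier runs proves the theorem. ∎

## 7 Matroid Constraints

Hao et al. [15] name matroid constraints as a direction for further work. Let $\mathcal M_j$ be loopless matroids on sets $\mathcal U_j\subseteq\mathcal U$, given by independence oracles. Each element lies in at least one and at most $\Delta$ of the sets $\mathcal U_j$. In this section, $P$ consists of the vectors whose restriction to each $\mathcal U_j$ lies in the polytope of $\mathcal M_j$.

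**Theorem 10.** *Let $f$ be an explicit weighted coverage function, with the coverage LP $\varphi$. With $\delta=8\varepsilon$ and the gains defined below, accumulated branching certifies $(1+8\varepsilon)\tau$ with at most*
$$N_\varphi^{\,4\Delta\varepsilon^{-3}\ln(12\Delta^2/\varepsilon^2)}$$
*leaves. It visits at most three times that many nodes, each in time polynomial in the input size and $1/\varepsilon$.*

For weighted MaxSAT, the elements are literals and there is one partition matroid. For weighted packing of sets of size at most $\Delta$, there is one rank-one matroid for each point. Independent set in graphs of maximum degree $\Delta$, with the edge formulation, is a special case of such packing.

Fix a phase that starts at $(S_0,C_0)$. Contract $S_0$ in all matroids and restrict them to $C_0$. Independence, ranks and spans below refer to these minors. When a set is used in $\mathcal M_j$, it is first intersected with $\mathcal U_j$.

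**The Gains.** We replace the greedy prefix by a greedy algorithm on several solutions at once, in the style of [13]. Let $m=\lceil\Delta/\varepsilon\rceil$ and start with empty sets $G_1,\dots,G_m$. Repeatedly choose an unused $e\in C_0$ and an index $h$ that maximize $f(e|S_0\cup G_h)$, subject to $G_1\cup\dots\cup G_m+e$ being independent in all matroids. Add $e$ to $G_h$. When no choice remains, define
$$v_e(S)=\max_h f(e|S\cup G_h).$$

Property (V1) is clear. For (V2), note that the greedy gains are nonincreasing and sum to at most $m$. For $s>0$, let $F_s$ be the set of elements added with gain above $s$. Every $e\in C_0$ with $v_e(S_0)>s$ is spanned by $F_s$ in some matroid containing $e$. Otherwise, another element would have been added with gain above $s$. So these elements have total $x$-mass at most $\Delta|F_s|$, for every $x\in P(S_0,C_0)$. Integrating over $s$ gives (V2) with $K=\Delta m\le2\Delta^2/\varepsilon$.

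*Proof of Theorem 10.* The relaxation is solvable in polynomial time by the ellipsoid method. By Lemma 5(a) and the argument for Theorem 4, it suffices to show that no run with $L\ge\Delta\varepsilon^{-3}\ln N_\varphi$ aborts. Suppose that one does, and take $S$, $S_0$ and $z$ from Lemma 5(b).

**A linear lower estimate.** For $e\in C_0$, define
$$c_e=\sum_{\substack{i\in A_e\\ i\text{ not covered by }S_0}}\frac{a_i}{\max\{1,\sum_{e':\,i\in A_{e'}}z_{e'}\}},\qquad V=\sum_{e\in C_0}c_ez_e.$$
Checking each item separately shows that $\varphi(z)=f(S_0)+V$, and that
$$\varphi(x)\ge f(S_0)+\sum_{e\in C_0}c_e\min\{x_e,z_e\}\quad\text{for all }x\ge\mathbf 1_{S_0}.\tag{5}$$

**Prices.** We use the prices from the matroid prophet inequality of Kleinberg and Weinberg [16], and derive the properties that we need.

For each $j$, write $z$ on $\mathcal U_j\cap C_0$ as the mean indicator of a random independent set $Y$. For an independent set $J$, let $Y'\subseteq Y\setminus J$ have maximum $c$-value subject to $Y'\cup J$ being independent. Put $\rho_j(J)=\mathbb E\,c(Y')$ and $Y_s=\{e\in Y:c_e>s\}$. The matroid greedy algorithm gives
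$$\rho_j(J)=\mathbb E\int_0^\infty\big(\mathrm{rank}_j(Y_s\cup J)-|J\cap\mathcal U_j|\big)\,ds.$$
Also, $\sum_j\rho_j(\emptyset)\le\Delta V$. For $e\in\mathcal U_j\setminus J$ with $J+e$ independent, define the *price*
$$\pi_j(e|J)=\rho_j(J)-\rho_j(J+e)=\mathbb E\int_0^\infty\mathbf 1[e\in\mathrm{span}_j(Y_s\cup J)]\,ds.$$
Prices do not decrease as $J$ grows.

Let $z^j=\mathbb E\,\mathbf 1_{Y'}$. Then $z^j\le z$, and $z^j$ vanishes on the span of $J$. The vector $z^j+\mathbf 1_J$ lies in the polytope of matroid $j$, and $c\cdot z^j=\rho_j(J)$.

A set that is independent after contracting $J$ has at most $\mathrm{rank}_j(Y_s\cup J)-|J\cap\mathcal U_j|$ elements in $\mathrm{span}_j(Y_s\cup J)$. Apply this to an independent copy of $Y'$ and integrate over $s$. This gives
$$\sum_{e:\,z^j_e>0}z^j_e\,\pi_j(e|J)\le\rho_j(J).\tag{6}$$

**The walk.** Choose $h\in\{1,\dots,m\}$ uniformly at random, and start with $J=G_h$. Put $\eta=\varepsilon^2/\Delta$. Descend the smallest tree that certifies 1. Always include the elements of $S_0\cup G_h$, and always exclude the elements outside $S_0\cup C_0$.

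Call any other branching element $e$ *affordable* if $J+e$ is independent in all matroids and
$$\sum_{j:\,e\in\mathcal U_j}\pi_j(e|J)\le\frac\Delta\varepsilon\,c_e.$$
If $e$ is affordable, then with probability $\eta z_e$ include it and add it to $J$. Otherwise exclude it. Let $D_1$ be the set of excluded affordable elements, and $D_2$ the set of unaffordable elements. Define the vectors $z^j$ using the final $J$, and put $z'_e=\min_{j:\,e\in\mathcal U_j}z^j_e$. We bound three losses.

First, let $\Gamma=\sum_j(\rho_j(\emptyset)-\rho_j(J))$, so that $c\cdot z'\ge V-\Gamma$. The sets $G_h$ are disjoint, their union is independent, and prices do not decrease. Hence
$$\sum_h\big(\rho_j(\emptyset)-\rho_j(G_h)\big)\le\rho_j(\emptyset).$$
So the initial set $G_h$ contributes at most $\Delta V/m\le\varepsilon V$ to $\mathbb E\Gamma$. The later additions contribute at most $(\Delta/\varepsilon)\eta V=\varepsilon V$. Thus $\mathbb E\Gamma\le2\varepsilon V$.

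Second, suppose that $e\in D_2$ and $z'_e>0$. Then $J+e$ is independent even for the final $J$, so $e$ was refused because of its price. By monotonicity of prices and (6),
$$\sum_{e\in D_2}c_ez'_e\le\frac\varepsilon\Delta\sum_j\rho_j(J)\le\varepsilon V.$$

Third, for fixed $h$, the probability of inclusion at a node is determined by that node. Lemma 2 shows that $\lambda=\sum_{e\in D_1\setminus S}v_e(S)z_e$ has mean at most $\varepsilon$.

**The contradiction.** Let $x^1$ be 1 on $S_0\cup J$, 0 on $D_1\cup D_2$ and outside $S_0\cup C_0$, and $z'_e$ elsewhere. It lies in the region of the leaf, so $\varphi(x^1)\le1$.

Raise the coordinates in $S$ to 1, and then raise those in $D_1\setminus S$ to $z'_e$. By (3) and (2), the resulting point has value at most $1+\varepsilon+\lambda$. It dominates $z'$ on $C_0\setminus D_2$, so by (5) its value is at least $f(S_0)+V-\Gamma-\varepsilon V$. Taking expectations gives
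$$(1-3\varepsilon)\varphi(z)\le f(S_0)+(1-3\varepsilon)V\le1+2\varepsilon.$$
For $\varepsilon\le1/9$, this implies $\varphi(z)\le1+8\varepsilon$, contradicting Lemma 5(b). ∎

## 8 Stronger Trees and Smaller Tolerances

**Arbitrary Disjunctions.** We return to the knapsack constraint and an admissible $\varphi$. Partition the feasible sets so that $\varphi\le\tau$ on the convex hull of the indicator vectors of each class. Let $\chi$ be the least possible number of classes.

Any tree that certifies $\tau$ using arbitrary linear disjunctions in $x$ has at least $\chi$ leaves. This remains true if each leaf region is replaced by its integer hull.

**Theorem 11.** *Let $L=2\varepsilon^{-3}\ln(2\chi)$. Branching on a candidate of largest marginal gain certifies $(1+7\varepsilon)\tau$ under $ub_\varphi$ with at most $(n+1)^{L+1}$ leaves.*

*Proof.* We show that a node $(S,C)$ is pruned if $f(e|S)\le1/L$ for all $e\in C$. Then every leaf has at most $L+1$ selected elements. Distinct leaves have distinct selected sets, so the bound follows.

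We may assume that $B=W-w(S)>0$. Let $x$ be optimal at the node, and let $G$ be its greedy prefix. Obtain $x^\circ$ from $x$ by setting to zero all candidates with $f(e|S)<\varepsilon w_e/B$. By (2), $\varphi(x^\circ)\ge\varphi(x)-\varepsilon$. The remaining candidates have $w_e\le B/(\varepsilon L)$.

Form $R$ by taking each $e\in C\setminus G$ independently with probability $p_e=(1-3\varepsilon)x^\circ_e$. Its weight has mean at most $(1-3\varepsilon)B$ and variance at most $B^2/(\varepsilon L)$. By Chebyshev's inequality and Lemma 3, $S\cup G\cup R$ is feasible with probability at least $1/2$. So it falls in some fixed class on an event $\mathcal E$ of probability at least $1/(2\chi)$. Let $b$ be its mean indicator conditioned on $\mathcal E$. Then $\varphi(b)\le1$.

Put $v_e=f(e|S\cup G)$, and let
$$Z=\sum_{e\in C\setminus G:\ p_e>b_e}v_e\big(p_e-\mathbf 1[e\in R]\big).$$
Lemma 3 gives $\sum_e v_e^2p_e\le1/(\varepsilon L)$. Using $\exp(-a)\le1-a+a^2/2$ for $a\ge0$, we obtain $\mathbb E\exp(sZ)\le\exp(s^2/(2\varepsilon L))$ for all $s>0$. By Jensen's inequality,
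$$s\,\mathbb E[Z\mid\mathcal E]\le\ln(2\chi)+\frac{s^2}{2\varepsilon L}.$$
Taking $s=\varepsilon^2L$ gives $\mathbb E[Z\mid\mathcal E]\le\varepsilon$. Since $b\ge\mathbf 1_{S\cup G}$, inequality (2) yields
$$(1-3\varepsilon)\varphi(x^\circ)\le\varphi\big(b\vee(1-3\varepsilon)x^\circ\big)\le1+\varepsilon.$$
Hence $\varphi(x)\le1+7\varepsilon$. ∎

**The Need for a Tolerance.** We use the following result of Alekhnovich and Razborov [1], as derandomized in [10]. Unless $\mathrm{W[P]}=\mathrm{FPT}$, no deterministic algorithm finds a tree-like resolution refutation of an unsatisfiable CNF in time polynomial in the formula and its smallest such refutation. The reduction below adapts the connection observed in [14].

**Proposition 12.** *Consider explicit coverage functions with unit weights and the coverage LP. Unless $\mathrm{W[P]}=\mathrm{FPT}$, no deterministic algorithm, given $\tau\ge\mathrm{OPT}$ and $\varepsilon$, finds a tree certifying $(1+\varepsilon)\tau$ in time polynomial in the input size, $N_\varphi$ and $1/\varepsilon$.*

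*Proof.* Up to polynomial factors, tree-like refutations are decision trees whose leaves each falsify a clause. Take an unsatisfiable CNF with $k$ variables and $m$ clauses. The elements are its $2k$ literals, and $W=k$. Each variable and each clause is an item of value 1, covered by its literals. Let $\tau=k+m-1\ge\mathrm{OPT}$ and $\varepsilon=1/(9\tau)$.

A decision tree with $s$ leaves gives $N_\varphi\le2s$. To simulate a query, branch on the positive literal, and treat its exclusion as "false". If it is included, branch on the negative literal, and treat that exclusion as "true". Including both leaves budget $k-2$ for the other $k-1$ variable items, so that node has bound at most $\tau$. At a falsified clause, all its literals are excluded, so the bound is again at most $\tau$.

Conversely, take a tree whose leaves all have bound below $k+m$. Read each branching as a query to the corresponding variable, skipping repeated queries. At every remaining leaf, unit propagation finds a conflict. Otherwise, we could give value $1/2$ to all literals left unassigned by propagation, and obtain a point of value $k+m$ in the leaf's region.

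Each conflict extends its leaf to a decision tree with at most $k+1$ leaves. The assumed algorithm would therefore find refutations in time polynomial in $s$ and the formula. ∎

## 9 Conclusion and Discussion

With a fixed relative tolerance and an admissible relaxation, no choice of branching elements for the SKP saves more than a polynomial amount over accumulated branching. The rule needs only the relaxation's solutions along the current path and a greedy prefix. Polynomial guarantees also hold with a value oracle, against the fractional knapsack bound, and for coverage functions under matroid constraints with boundedly many matroids per element.

The exponents are large, and we have not tested the rule experimentally. It remains open how fast the exponent must grow as $\varepsilon$ tends to zero. We also do not know whether an efficient value-oracle algorithm can compete with arbitrary trees pruned by the refined subset bound. Finally, it would be interesting to obtain a polynomial guarantee against arbitrary disjunctions, by allowing the algorithm to branch on groups of elements.
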